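\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\acc}{\mathsf{acc}}

\begin{document}
\title{Controllability of Boolean Networks is PSPACE-Complete Unless the Update Rules are Conjunctive, Disjunctive or Affine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a finite set~$\Gamma$ of Boolean functions. We consider synchronous networks in which each of the~$n$ state-variables is set by its own input, copies a state-variable, or applies a member of~$\Gamma$ to (not necessarily distinct) state-variables. If the nonconstant members of~$\Gamma$ are all conjunctions, all disjunctions, or all affine, then controllability is decidable in polynomial time and~$n+3$ control steps suffice. For every other~$\Gamma$ we prove that controllability and minimal controllability are PSPACE-complete, even when the number of inputs is bounded by an absolute constant, and that steering may take~$2^{\Omega(n)}$ steps. For conjunctive networks with three added inverters, two inputs already give PSPACE-completeness.
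\end{abstract}

\section{Introduction}
Boolean networks are a standard model of gene regulation, and a basic question about such a model is whether a few external inputs can drive it between any two states. There are general criteria for this~\cite{cheng,laschov}, but they use matrices of exponential size. The corresponding steering problem is NP-hard~\cite{akutsu}.

Biological models use special update rules, such as nested canalyzing functions~\cite{kauffman}, so one may hope that they admit better criteria. Weiss, Margaliot and Even~\cite{wme} raised the possibility of tractable classes and found one. They showed that a \emph{conjunctive} network, in which every rule is an~AND of variables, is controllable exactly when it is acyclic and splits into controlled paths that act as shift registers. This yields an~$O(n^2)$-time test, although minimizing the number of inputs is NP-complete. Gao, Chen and Ba\c{s}ar~\cite{gao} also gave a graph-theoretic criterion for these networks.

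In this paper we determine which other update rules admit an efficient test. Let~$\Gamma$ be a finite set of Boolean functions. A \emph{$\Gamma$-network} with control set~$\I\subseteq\{1,\dots,n\}$ is a system
\begin{align}\label{eq:net}
X_i(t+1)&=U_i(t), & i\in\I,\nonumber\\
X_i(t+1)&=f_i(X(t)), & i\notin\I,
\end{align}
in which every~$f_i$ is either a copy~$X_j$ or has the form~$g(X_{j_1},\dots,X_{j_r})$ with~$g\in\Gamma$. The indices~$j_1,\dots,j_r$ need not be distinct. We do not assume that~$\Gamma$ is closed under composition or under substitution of constants. The network is \emph{controllable} if every state can be steered to every state. Its \emph{horizon} is then the least~$H$ such that each of these transfers can be made in at most~$H$ steps.

\begin{problem}[Controllability]\label{prob:con}
Given a~$\Gamma$-network and its control set, decide whether it is controllable.
\end{problem}

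\begin{problem}[Minimal controllability]\label{prob:min}
Given the update functions~$f_1,\dots,f_n$ of a~$\Gamma$-network and an integer~$m$, decide whether some~$\I$ with~$|\I|\le m$ makes~\eqref{eq:net} controllable.
\end{problem}

Call~$\Gamma$ \emph{elementary} if its nonconstant members are all conjunctions of variables, are all disjunctions of variables, or are all affine over~$\mathbb F_2$. The next example shows the mechanism that we exploit in the other cases.

\begin{example}\label{exa:lock}
Let~$\maj$ be the majority of three bits, and consider
\begin{align*}
X_1(t+1)&=U_1(t), & X_3(t+1)&=\maj(X_1(t),X_3(t),X_4(t)),\\
X_2(t+1)&=U_2(t), & X_4(t+1)&=\maj(X_2(t),X_3(t),X_4(t)).
\end{align*}
While~$X_3\neq X_4$ this is a pair of shift registers. Once~$X_3=X_4$, these two variables ignore the inputs forever. We will build locks of this kind that open only at the end of an accepting computation.
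\end{example}

We prove the following.
\begin{enumerate}
\item For every non-elementary~$\Gamma$, Problems~\ref{prob:con} and~\ref{prob:min} are PSPACE-complete, even when the number of inputs is at most an absolute constant. This covers the monotone rule sets~$\{\wedge,\vee\}$ and~$\{\maj\}$, and hence nested canalyzing and threshold networks.
\item For every non-elementary~$\Gamma$ there are controllable networks with horizon~$2^{\Omega(n)}$. For elementary~$\Gamma$ the horizon is at most~$n+3$, and Problem~\ref{prob:con} is in~P.
\item Controllability is PSPACE-complete for networks with two inputs in which three rules are negations and all the others are conjunctions. One input does not suffice for this, unless~$\mathrm{PSPACE}=\Pi_2^{\mathrm P}$.
\end{enumerate}
Thus, unless $\mathrm P=\mathrm{PSPACE}$, the class of~\cite{wme}, its dual and the affine class contain all the rule sets with a polynomial-time test in the model~\eqref{eq:net}. The polynomial side follows easily from known criteria. The new content is the hardness side and the exponential horizon.

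Work since~\cite{wme} includes a graph criterion for controllability under \emph{all} choices of rules~\cite{zhu}, a rank criterion for XOR networks~\cite{fok1}, and bounds on the number of control nodes in regular AND-NOT, nested canalyzing and majority networks~\cite{sun,fok1,fok2}. Reachability between \emph{prescribed} states is PSPACE-complete in several models of Boolean dynamics~\cite{barrett,alhazov}. The usual simulations behind such results do not settle Problem~\ref{prob:con}, because a positive instance must be able to reach all~$2^n$ states. Even two variables that copy the same variable rule this out. Classifications by composition-closed rule sets are known for the existence of fixed points~\cite{kosub} and of cycles of a fixed length~\cite{drobyshev}. The latter, due to Drobyshev and Bokov, is a P versus NP-complete dichotomy with the same boundary as ours. It also uses majority as a conditional switch, as in Example~\ref{exa:lock}.

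Section~\ref{sec:prelim} fixes notation and introduces register networks. The theorems and their proofs are in Section~\ref{sec:main}, and Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
Negation of a vector is taken bitwise. The \emph{dual} of a Boolean function~$g$ is~$x\mapsto\neg g(\neg x)$, and~$g$ is \emph{self-dual} if it equals its dual. Complementing all variables and inputs of a network replaces its rules by their duals and preserves controllability and the horizon. A \emph{minor} of~$g$ is obtained by substituting variables, not necessarily distinct, for its arguments. The \emph{dependency graph} has a node for each state-variable, and an arc~$j\to i$ when~$i\notin\I$ and~$f_i$ depends on~$X_j$.

Problems~\ref{prob:con} and~\ref{prob:min} belong to PSPACE. Indeed, a trajectory between two states can be guessed step by step, nondeterministic polynomial space equals PSPACE~\cite{savitch}, and one can loop over all pairs of states and all sets~$\I$.

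Our instances are obtained by adding feedback to the controlled paths of~\cite{wme}. The nodes of a \emph{register network} are partitioned into paths, called \emph{registers}. The first node of a register is controlled, and the last is its \emph{hub}. Every node except the first is updated by a \emph{cell}~$c(x;z)$, where~$x$ is the value of the preceding node and~$z$ is the vector of all hub values. Number the cells of register~$h$ as~$c_1,\dots,c_L$, from the hub backwards. Then
\begin{equation}\label{eq:reg}
z_h(t)=c_1\Bigl(c_2\bigl(\cdots c_L\bigl(U_h(t-L-1);z(t-L)\bigr)\cdots;z(t-2)\bigr);z(t-1)\Bigr)
\end{equation}
for~$t>L$. We may specify an initial state by a \emph{past}, that is, by values of the hubs and inputs at negative times. Evaluating the cells on these values gives a state from which~\eqref{eq:reg} holds for all~$t\ge0$.

A vector~$z^*$ is \emph{quiet} if~$c(\cdot\,;z^*)$ is a bijection of~$\{0,1\}$ for every cell~$c$.

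\begin{lemma}\label{lem:quiet}
Let~$z^*$ be quiet. If from every initial state some control sequence gives~$z(t)=z^*$ for all large~$t$, then the register network is controllable.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:quiet}.}
Take such a sequence and a sufficiently large time~$t_1$. In each register, with~$L$ cells say, change the~$L+1$ input values that precede time~$t_1$. By~\eqref{eq:reg}, no hub changes before time~$t_1$. The new values therefore pass only through bijections, and they can be chosen to give any state at time~$t_1$.~\IEEEQED

\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:main}
There is an absolute constant~$m_0$ such that the following holds for every finite~$\Gamma$.
\begin{enumerate}[(a)]
\item If~$\Gamma$ is not elementary, then Problem~\ref{prob:con} is PSPACE-complete, even for networks with at most~$m_0$ inputs and in-degree at most three. Moreover, there is an infinite family of controllable networks of this kind with horizon~$2^{\Omega(n)}$.
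\item If~$\Gamma$ is elementary, then Problem~\ref{prob:con} is solvable in polynomial time, and every controllable network has horizon at most~$n+3$.
\end{enumerate}
\end{theorem}

The constant~$m_0$ given by our proof is large. We first treat the rules closest to those of~\cite{wme}, where a separate construction needs only two inputs.

\subsection{Complexity Analysis for Two Inputs and Three Inverters}
\begin{theorem}\label{thm:two}
Controllability is PSPACE-complete for networks with two inputs in which three update functions have the form~$\neg X_j$ and all the others are conjunctions of at most three variables.
\end{theorem}

The proof stores a circuit in the residue classes of a single recurrence of the type that arises in subtraction games. Encodings of computation in such recurrences are known in higher dimensions~\cite{fink,larsson}; see also~\cite{parfenov}. We use one dimension, and we must account for every initial condition.

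A \emph{NOR program} is a digraph without self-loops on~$\{1,\dots,\nu\}$. A \emph{run} is a sequence~$y(0),y(1),\dots$ in~$\{0,1\}^\nu$ such that for~$k\ge1$
\[
y_j(k)=\bigwedge_{i\to j,\ i<j}\neg y_i(k)\ \wedge\bigwedge_{i\to j,\ i>j}\neg y_i(k-1).
\]
The run \emph{fires} if~$y_\nu(k)=1$ for some~$k\ge1$.

\begin{lemma}\label{lem:nor}
It is PSPACE-hard to decide whether every run of a NOR program fires, even if~$\nu\to j$ is an arc for all~$j<\nu$ and the vertices~$1,2,3$ have no other in-neighbors.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:nor}.}
Take a deterministic polynomial-space machine and an input word. Attach to its configurations a cyclic binary counter whose period exceeds the number of configurations. Let~$\Phi$ advance both the counter and the configuration, except that it restores the initial configuration whenever the counter returns to zero. If the machine accepts, every orbit of~$\Phi$ meets an accepting configuration. Otherwise, the orbit of the initial configuration with counter zero does not.

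List three extra vertices, then the input vertices of a NOR circuit for~$\neg\Phi$, and then its gates in topological order. Append gates testing whether the configuration at the input vertices is accepting, and let the last of them be~$\nu$. Join each output gate of~$\neg\Phi$ to the matching input vertex, and add all arcs~$\nu\to j$, $j<\nu$. While~$y_\nu=0$, the input vertices follow an orbit of~$\Phi$, and every orbit arises in this way. Hence every run fires if and only if the machine accepts.~\IEEEQED

Put~$M=3\nu^2+1$, $v_i=i+Mi^2+M^2i^3$ and~$P=3v_\nu+1$. Regard~$V=\{v_1,\dots,v_\nu\}$ as a subset of~$\mathbb Z_P$. The residue of~$v_i+v_j+v_l$ determines the first three power sums of~$i,j,l$, and thus the multiset~$\{i,j,l\}$. In particular, a nonzero element of~$V-V$ equals~$v_a-v_b$ for a unique pair~$(a,b)$.

\begin{lemma}\label{lem:sidon}
Let~$Y\subseteq\mathbb Z_P$ satisfy~$Y-Y\subseteq V-V$. Then~$Y\subseteq\tau+V$ or~$Y\subseteq\tau-V$ for some~$\tau$. If~$|Y|\le2$, the second alternative holds. If~$|Y|\ge3$ and~$Y\subseteq\tau+V$, then~$\tau$ is unique and~$Y$ lies in no set~$\tau'-V$.
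\end{lemma}

{\sl Proof of Lemma~\ref{lem:sidon}.}
We may assume that~$0\in Y$. Let~$(a,b)$ and~$(c,d)$ be the pairs of two nonzero elements of~$Y$. Their difference is some~$v_e-v_f$, so~$\{a,d,f\}=\{b,c,e\}$ as multisets. If~$a\ne c$ and~$b\ne d$, the left side has two entries outside~$\{b,c\}$ and the right side has at most one. Hence any two of the pairs agree in a coordinate. It follows that they all have the same first coordinate~$a$, or all have the same second coordinate~$b$. These conditions are equivalent to~$Y\subseteq v_a-V$ and~$Y\subseteq -v_b+V$, respectively. A single pair satisfies both. Two distinct pairs satisfy at most one, and they determine the common coordinate.~\IEEEQED

{\sl Proof of Thm.~\ref{thm:two}.}
Given a NOR program as in Lemma~\ref{lem:nor}, define
\begin{align*}
A&=\{1\le a\le 2P: a\bmod P\notin V-V\}\cup\{(v_j-v_i)\bmod P: i\to j\},\\
B&=\{1\le a\le P: a\bmod P\notin V\},
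\end{align*}
and consider the following recurrences with inputs~$u,u'$:
\begin{align}\label{eq:DK}
D(t)&=\Bigl(u(t)\vee\bigvee_{a=2P+1}^{3P}D(t-a)\Bigr)\wedge\bigwedge_{a\in A}\neg D(t-a)\wedge\bigwedge_{a=1}^{2P}\neg K(t-a),\nonumber\\
K(t)&=u'(t)\wedge\bigwedge_{a\in B}\neg D(t-a).
\end{align}
We realize them by two registers whose hubs~$z_1,z_2$ hold~$\neg D,\neg K$. The first has~$6P$ cells. Its cell~$c_{2a}$ is~$x\wedge z_1$ for~$a>2P$, is~$x\wedge z_1\wedge z_2$ for~$a\in A$, and is~$x\wedge z_2$ for the other~$a$. Its cells~$c_1$ and~$c_{4P+1}$ are inverters. The second has~$2P$ cells, with~$c_{2a}=x\wedge z_1$ for~$a\in B$, and~$c_1$ is an inverter. All the remaining cells are copies. By~\eqref{eq:reg}, the even and the odd times carry two independent copies of~\eqref{eq:DK}. The vector given by~$D=K=0$ is quiet. The network has polynomial size, and we show that it is controllable if and only if every run fires.

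Let~$Y_t\subseteq\mathbb Z_P$ be the set of residues of the times in~$[t-P,t)$ at which~$D=1$. Call~$t$ an \emph{opening} if~$D(t-a)=0$ for all~$a\in B$, or equivalently if~$Y_t\subseteq t-V$. At an opening we can set~$K(t)=1$, which forces~$D=0$ on~$(t,t+2P]$. Then~$t+P+1$ is again an opening, so~$D$ can be held at zero as long as we wish. After~$3P$ steps, $u=u'=0$ keeps~$D=K=0$ forever.

Suppose that every run fires. By Lemma~\ref{lem:quiet}, it suffices to show that every trajectory has arbitrarily late openings. Assume that one does not. For large~$t$ we then have~$K(t)=0$ and~$Y_t\neq\emptyset$, so eventually
\begin{equation}\label{eq:sub}
D(t)=\bigwedge_{a\in A}\neg D(t-a).
\end{equation}
By the first part of~$A$, the residues of the ones of~$D$ in any~$2P+1$ consecutive large times satisfy the hypothesis of Lemma~\ref{lem:sidon}. The residues from a window of~$2P$ such times do not lie in a set~$\tau-V$, since a time~$t\equiv\tau$ with~$[t-P,t)$ inside the window would be an opening. Hence there are at least three of them, and they lie in a unique set~$\tau+V$. Applying the lemma to the union of two consecutive windows shows that~$\tau$ is the same for all late windows. Shift time so that~$\tau=0$, and put~$y_j(k)=D(kP+v_j)$.

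Evaluate~\eqref{eq:sub} at~$t=kP+v_j$. A lag in the first part of~$A$ leads to a residue outside~$V$. The lag of an arc~$i\to l$ leads to the residue~$v_j-v_l+v_i$, which lies in~$V$ only if~$l=j$. In that case it leads to the time~$kP+v_i$ if~$i<j$, and to~$(k-1)P+v_i$ if~$i>j$. So a tail of~$y$ is a run, and~$y_\nu(k)=1$ for arbitrarily large~$k$. Then~$y_j(k+1)=0$ for all~$j<\nu$. For~$t=(k+1)P+2v_\nu$ this gives~$Y_t\subseteq\{v_\nu\}\subseteq t-V$. Thus~$t$ is an opening, a contradiction.

Conversely, let~$y$ be a run that never fires. Put~$D(kP+v_j)=y_j(k)$, put~$D=0$ at all other times, and put~$K=0$. For large~$t$ we have~$v_1,v_2,v_3\in Y_t$, so~$t$ is not an opening, by Lemma~\ref{lem:sidon}. The computation above verifies~\eqref{eq:sub} at residues in~$V$. If~$r\notin V$, then Lemma~\ref{lem:sidon} applied to~$\{r,v_1,v_2,v_3\}$ shows that~$r-v_i\notin V-V$ for some~$i\le3$, so~\eqref{eq:sub} holds at residue~$r$ as well. Use a late segment of this sequence as the past of both copies of~\eqref{eq:DK}. The sequence then continues regardless of the inputs, and no state with~$K=1$ is reached.~\IEEEQED

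The number of inputs in Thm.~\ref{thm:two} is optimal unless~$\mathrm{PSPACE}=\Pi_2^{\mathrm P}$.

\begin{proposition}\label{prop:one}
For networks with one input whose update functions are conjunctions of literals, controllability belongs to~$\Pi_2^{\mathrm P}$.
\end{proposition}

{\sl Proof of Prop.~\ref{prop:one}.}
In a controllable network the~$n-1$ update functions jointly take every value. The all-ones value shows that no variable occurs with both signs. The values with a single zero show that each function has a variable occurring in no other function. We check these conditions and choose one such variable for each function. One variable~$z$ is left over. The chosen variables arrange the nodes into cycles and one path from the controlled node to~$z$. Values move along the path and the cycles with fixed sign changes. At a \emph{pulse}, that is, a time when the literal of~$z$ is false, the values entering the nodes that read~$z$ are overwritten by zero. (If no function reads~$z$, choose its sign arbitrarily.)

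Suppose that some value written in this way on the path would, if left alone, arrive at~$z$ as a pulse. Then every pulse is followed by another. A state that admits a pulse-free future cannot be reached after a pulse, so we reject.

Otherwise, overwriting can only cancel pulses. Any pulses after time~$n$ can then be deleted from a trajectory by changing the input, without affecting the other pulses. Keep only those in the first and last~$n$ steps and, for each value moving around a cycle, the last pulse that overwrites it. Keep also the input values that are still on the path at the end. The final state is unchanged. Since a shortest transfer has fewer than~$2^n$ steps, reachability is certified by the duration, $O(n)$ pulse times written in binary, and the last input values. The motion between pulses is a shift with sign changes, so the certificate can be checked in polynomial time. Quantifying over all pairs of states proves the claim.~\IEEEQED

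\subsection{Complexity Analysis for General Update Rules}
We now prove Thm.~\ref{thm:main}(a). We first extract a lock from any non-elementary~$\Gamma$. We then build a machine that computes while it is locked and that can unlock only after accepting.

A \emph{chain} over a set~$\Gamma_0$ is a function~$\varphi(x;z)$ obtained by applying several cells to~$x$ in succession, all with the same~$z$, where each cell is a copy of~$x$ or a minor of a member of~$\Gamma_0$. A \emph{code} of length~$q$ consists of a map~$e:\{0,1,*\}\to\{0,1\}^q$ and chains~$\Lambda_1,\dots,\Lambda_q$, with~$\Lambda_1=\Lambda_2$, such that:
\begin{enumerate}[(C1)]
\item the words~$e(0),e(1),e(*)$ begin with~$00,11,01$, respectively, and~$e_j(0)=e_j(1)$ for~$j\ge3$;
\item $\Lambda_j(x;e(y))=e_j(y)$ for all~$j$ and all~$x,y\in\{0,1\}$;
\item $\Lambda_j(x;e(*))=x$ for all~$j$ and~$x$;
\item for every~$z\in\{0,1\}^q$ there are bits~$x_1,\dots,x_q,y$ with~$\Lambda_j(x_j;z)=e_j(y)$ for all~$j$.
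\end{enumerate}
Thus~$e(0)$ and~$e(1)$ reproduce themselves whatever the inputs do, while~$e(*)$ lets the inputs through. By a \emph{circuit} we now mean one whose gates are identities, nonconstant minors of members of~$\Gamma_0$, and the constants~$e_j(0)$ with~$j\ge3$.

\begin{lemma}\label{lem:code}
Let~$\Gamma$ be non-elementary. After possibly replacing~$\Gamma$ by its dual, there are a set~$\Gamma_0$ of minors of members of~$\Gamma$, each with at most three variables, and a code over~$\Gamma_0$, such that one of the following holds (here~$p$ is an additional variable):
\begin{enumerate}[(i)]
\item $q=2$, the members of~$\Gamma_0$ are self-dual, and circuits compute all monotone self-dual functions;
\item $q=2$, and circuits compute~$p\vee F$ for every nonconstant monotone~$F$;
\item $q=4$, $e(1)=1111$, and circuits compute~$p\vee F$ for every~$F$;
\item $q=4$, and circuits compute all functions.
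\end{enumerate}
\end{lemma}

{\sl Proof of Lemma~\ref{lem:code}.}
For~(C3) it is enough that~$\Lambda_j(\cdot\,;e(*))$ be a bijection, because composing~$\Lambda_j$ with itself then gives~(C3) and preserves~(C2) and~(C4). The choice~$x_1=x_2$ always settles~(C4) for~$j\le2$.

Choose a non-affine~$g\in\Gamma$. Among the monomials of degree at least two in its polynomial over~$\mathbb F_2$, take one that is minimal under inclusion. Substitute~$x$ for one of its variables, $y$ for its other variables, and~$p$ for all the remaining variables of~$g$. The resulting minor~$h$ satisfies~$h(x,y,0)=xy\oplus(\text{affine})$. So~$h(x,y,0)$ takes one of its values exactly once. There are three cases.

\emph{Case 1: $g$ is self-dual.} The function~$h(x,y,0)$ is an AND or an OR of two literals, so by self-duality~$h$ is the majority of three literals. Two of these have the same sign. After permuting the variables, $h(x,z_1,z_2)$ is~$\maj(\tilde x,z_1,z_2)$ or~$\maj(\tilde x,\neg z_1,\neg z_2)$, with~$\tilde x\in\{x,\neg x\}$. In the second form~$h(x,x,x)=\neg x$, and appending this cell gives a chain of the first form. Take~$\Lambda_1$ to be the chain of the first form. Its composition with itself is~$\maj$, which generates all monotone self-dual functions~\cite{post}. This is~(i).

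\emph{Case 2: $g(\neg a)=g(a)$ for all~$a$.} Then~$h$ takes one of its values exactly at two complementary points. Two coordinates of such a point are equal. After permuting the variables, there are constants~$\gamma,\delta$ such that~$h(x,y,p)=\gamma$ for~$y\ne p$ and~$h(x,p,p)=x\oplus p\oplus\delta$. In particular, $x\oplus z_i\oplus z_j$ is a chain. Put~$e(y)=(y,y,1,0)$ and~$e(*)=(0,1,0,0)$. When~$z_3\ne z_4$, the chains
\[
h(x,z_3,z_4)\quad\text{and}\quad h(x,z_3,z_4)\oplus z_3\oplus z_4
\]
are opposite constants. Let~$\Lambda_3$ be the one equal to~$1$, let~$\Lambda_4$ be the other, and let~$\Lambda_1=\Lambda_4\oplus z_1\oplus z_4$. When~$z_3=z_4$, all these chains are bijections. This verifies the conditions on the code. With both constants, $h$ gives negation and a non-affine binary function, so~(iv) holds.

\emph{Case 3: $g(a)\oplus g(\neg a)$ is not constant.} Choose~$a$ at which this sum differs from its value at the zero vector, and identify variables that have the same value in~$a$. The resulting binary minor has an odd number of ones, so it is~$g_2(x,y)=(x\oplus\alpha)(y\oplus\beta)\oplus\gamma$. If~$\gamma\in\{\alpha,\beta\}$, assume by symmetry that~$\gamma=\beta$, and put~$\kappa=g_2$. Otherwise~$g_2(x,x)=\neg x$, and we put~$\kappa=\neg g_2$. In both cases~$\kappa$ is a chain, $\kappa(x,\beta)=\beta$, and~$\kappa(\cdot,\neg\beta)$ is a bijection. Passing to the dual if necessary, we have~$\beta=1$. Then~$\kappa(\kappa(x,y),y)=x\vee y$ is a chain.

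Now choose a nonconstant~$g'\in\Gamma$ that is not a disjunction. If~$g'$ is monotone, it has a minimal true point with at least two ones. This yields a minor~$h'$ with~$h'(x,y,0)=x\wedge y$. Take~$q=2$ and
\[
\Lambda_1=h'(x,z_2,z_1)\vee z_1.
\]
To compute~$p\vee F$, write~$F$ with AND and OR gates, replace each AND by~$h'(\cdot,\cdot,p)$, and take the OR of the result with~$p$. This is~(ii).

If~$g'$ is not monotone, it has a minor~$h'$ with~$h'(x,0,1)=\neg x$. Put~$e(y)=(y,y,1,1)$, $e(*)=(0,1,0,1)$, and
\[
\Lambda_1=h'(x\vee z_3,z_1,z_4)\vee z_1,\qquad \Lambda_3=\Lambda_4=x\vee z_3.
\]
Then~$\Lambda_1$ equals~$0$, $1$ and~$\neg x$ at~$e(0)$, $e(1)$ and~$e(*)$, respectively, and~(C4) holds with~$x_3=x_4=1$. To compute~$p\vee F$, write~$F$ with OR and NOT gates, replace each NOT by~$h'(\cdot,p,1)$, and take the OR with~$p$. This is~(iii).~\IEEEQED

The cells of a chain read the hubs simultaneously, whereas the cells of a register read them at different times. The next lemma bridges this difference. In a \emph{layered system} the hubs are divided into layers~$0,\dots,J$, and~$z^d(k)$ denotes the values of layer~$d$ in \emph{round}~$k$. A hub~$h$ has an input~$u_h$ and chains~$\varphi_{h,\ell}$, and it obeys
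\begin{align}\label{eq:layer}
z_h(k)&=\varphi_{h,1}\bigl(u_h(k);z^{d-1}(k)\bigr) &&\text{in layer } d\ge1,\nonumber\\
z_h(k)&=\varphi_{h,1}\bigl(\cdots\varphi_{h,L_h}\bigl(u_h(k);z^J(k-L_h)\bigr)\cdots;z^J(k-1)\bigr) &&\text{in layer } 0.
\end{align}
In layer~$0$ we say that~$\varphi_{h,\ell}$ acts at \emph{lag}~$\ell$. In the other layers put~$L_h=1$. Pad all chains with copies to a common length~$R$, padding equal chains equally.

\begin{lemma}\label{lem:unfold}
For every layered system there is a register network with~$R$ replicas~$(h,1),\dots,(h,R)$ of each hub~$h$, and~$O((J+1)R^2\sum_hL_h)$ nodes, whose trajectories split into~$T=(J+1)R$ independent threads. In each thread every replica has its own input and obeys~\eqref{eq:layer}, where the~$i$th cell of each chain reads the replicas~$(\cdot,i)$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:unfold}.}
In the register of~$(h,r)$, place the~$i$th cell of~$\varphi_{h,\ell}$, counted in the order of application, at position~$(\ell-1)T+R+r-i$. Let it read the replicas~$(\cdot,i)$, and fill the unused positions with copies. For~$0\le\theta<T$ and~$h$ in layer~$d$, assign the value of~$(h,r)$ at time~$\theta+kT+dR+r$ to round~$k$ of thread~$\theta$. By~\eqref{eq:reg}, the cell in question contributes to this value by reading the hubs at time
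\[
\theta+(k-\ell+1)T+(d-1)R+i.
\]
For~$d\ge1$ this is the time of the~$i$th replicas of layer~$d-1$ in round~$k$. For~$d=0$ it is the time of the~$i$th replicas of layer~$J$ in round~$k-\ell$. Each input value is used in exactly one round of one thread.~\IEEEQED

All replicas of a hub apply the same map to their inputs. If we give them equal inputs, then they agree, and after finitely many rounds the thread obeys~\eqref{eq:layer} exactly.

{\sl Proof of Thm.~\ref{thm:main}(a).}
Fix~$\Gamma_0$ and a code from Lemma~\ref{lem:code}.

\emph{Step 1: the problem that we reduce from.}
There is a fixed deterministic linear bounded automaton whose acceptance problem is PSPACE-complete~\cite{garey}. Write its successive configurations, each of length~$N$, one after another. Separate them by a symbol~$\#$, and attach the control state to the scanned symbol. Each symbol is determined by three adjacent symbols of the preceding configuration and its separators. Hence there are a fixed alphabet~$\Sigma=\{0,1\}^\lambda$, a set of accepting symbols, and a map~$f:\Sigma^3\to\Sigma$ for which the following problem is PSPACE-hard. Given~$w\in\Sigma^N$, put
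\[
a_{-1}=a_0=\#,\qquad a_j=w_j\quad(1\le j\le N),\qquad a_{j+N}=f(a_{j-2},a_{j-1},a_j)\quad(j\ge1),
\]
and decide whether some~$a_j$ with~$j\geq 1$ is accepting. Let~$j^*$ be the first such index, if there is one.

\emph{Step 2: a finite controller.}
The controller reads~$\eta=(s,b,c)$, where~$s$ is a bit string of fixed length, $b\in\Sigma$, and~$c$ is a bit. The first bit of~$s$ is called~$\sigma$. Let~$\idle$ be the zero string. Let~$\acc$ and~$\run(\alpha,\beta)$, for~$\alpha,\beta\in\Sigma$, be distinct nonzero strings with~$\sigma=0$. The output~$G(\eta)=(s',b',\rho_0,\rho_1)$ has entries in~$\{0,1,*\}$, and is given by
\[
\begin{array}{l|l|l|l}
s & s' & b' & \rho_0,\rho_1\\ \hline
\idle & \run(\#,\#) & 0\cdots0 & 0,1\\
\run(\alpha,\beta) & \acc\text{ if $b$ is accepting, otherwise }\run(\beta,b) & f(\alpha,\beta,b) & *,*\\
\acc & \acc\text{ if $c=0$, otherwise }*\cdots* & *\cdots* & *,*
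\end{array}
\]
Write the entries~$0,1,*$ as the pairs~$00,11,01$, so that~$G$ is a vector of Boolean functions. For all other~$s$ let~$G$ be the zero vector, with one exception: in case~(i) of Lemma~\ref{lem:code}, put~$G(\eta)=\neg G(\neg\eta)$ whenever~$\sigma=1$.

To obtain monotone functions we use the standard device of slice functions (see~\cite{wegener}). Let~$\mu$ be the length of~$\eta$. For~$\eta'\in\{0,1\}^\mu$ define
\[
F(\eta,\eta')=\begin{cases}
0\cdots0 &\text{if $(\eta,\eta')$ has fewer than $\mu$ ones},\\
1\cdots1 &\text{if $(\eta,\eta')$ has more than $\mu$ ones},\\
G(\eta) &\text{if }\eta'=\neg\eta,\\
\sigma\cdots\sigma &\text{otherwise}.
\end{cases}
\]
Every coordinate of~$F$ is monotone and nonconstant, and in case~(i) it is self-dual. In case~(i) let~$\hat F=F$, and omit the bit~$p$ from everything below. In case~(ii) let~$\hat F=p\vee F$, coordinatewise. In cases~(iii) and~(iv), obtain~$\hat F$ from~$p\vee F$ by replacing the pairs~$00,11,01$ by~$e(0),e(1),e(*)$. By Lemma~\ref{lem:code}, a circuit computes~$\hat F$, and this circuit does not depend on~$w$. Insert identity gates so that each gate reads only the preceding level and all outputs are on the last level.

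We call the bits of~$c,\eta',p$ \emph{commands}. An evaluation of~$\hat F$ is \emph{proper} if~$\eta'=\neg\eta$ and~$p=0$. An improper evaluation returns only~$e(0)$'s or only~$e(1)$'s. If all commands are zero, it returns only~$e(0)$'s.

\emph{Step 3: the network.}
We define a layered system whose hubs come in \emph{blocks} of~$q$. A block is \emph{locked} with value~$y\in\{0,1\}$ if it holds~$e(y)$. Layer~$0$ has a block for each bit of~$s$, each bit of~$b$, and each command. Each middle layer has a block for each gate on one level of the circuit. Layer~$J$ has an \emph{output block} for each entry of~$(s',b',\rho_0,\rho_1)$, and a \emph{free block} for each command. To \emph{load} a block from a block~$Z$ means to apply~$\Lambda_j(\cdot\,;Z)$ for its~$j$th hub, $j=1,\dots,q$. The chains are as follows.
\begin{itemize}
\item For a nonconstant gate~$g(y_1,\dots,y_r)$, order the arguments and choose bits~$\epsilon_i$ so that~$g(\cdot,\epsilon_2,\dots,\epsilon_r)$ is a bijection. Load the block of the gate from that of~$y_1$. Then, for hubs~$1$ and~$2$, apply the cell~$g(x,\zeta_2,\dots,\zeta_r)$, where~$\zeta_i$ is hub~$1+\epsilon_i$ of the block of~$y_i$.
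\item For a constant gate~$e_l(0)$, load from any block of the preceding layer, but use~$\Lambda_l$ for hubs~$1$ and~$2$.
\item Each hub of an output block corresponds to one coordinate of~$\hat F$. It uses~$\Lambda_1(\cdot\,;Z)$, where~$Z$ is the block of the gate computing that coordinate. The hubs of a free block equal their inputs.
\item A block of~$s$ is loaded at lag~$1$ from the matching block of~$s'$.
\item A command block is loaded at lag~$1$ from the first block of~$s'$. Then, for hubs~$1$ and~$2$ and still at lag~$1$, we apply~$\Lambda_1(\cdot\,;Z)$, where~$Z$ is its free block.
\item The~$i$th block of~$b$ is loaded at lag~$N$ from the~$i$th block of~$b'$. Then, for hubs~$1$ and~$2$ and for~$\ell=N,\dots,1$, we apply~$\Lambda_1(\cdot\,;\rho_y)$ at lag~$\ell$, where~$y$ is the~$i$th bit of~$w_\ell$.
\end{itemize}
Let~$\mathcal N_w$ be the network given by Lemma~\ref{lem:unfold}. It is a~$\Gamma$-network with~$\Theta(N)$ nodes and in-degree at most three, and it can be constructed in polynomial time. Its number of inputs depends only on the automaton, on~$\Gamma_0$, and on the code. Lemma~\ref{lem:code} produces only finitely many sets~$\Gamma_0$ and codes, so this number is bounded independently of~$\Gamma$ and~$w$.

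The layered system has three properties.
\begin{enumerate}[(P1)]
\item If layer~$0$ is locked in a round, then by~(C2) every gate block is locked with the correct value, and the output blocks hold~$\hat F$, whatever the inputs are. We call the round proper or improper according to this evaluation.
\item If the load of a block of layer~$0$ gives~$e(0)$ or~$e(1)$, then the block is locked. This is because the subsequent chains act identically on hubs~$1$ and~$2$ and leave the other hubs unchanged. If it is a command block whose free block held~$e(y)$ in the preceding round, with~$y\in\{0,1\}$, then its value is~$y$.
\item A chain is a bijection when the blocks that it reads hold~$e(*)$. For gates this holds because hub~$1+\epsilon_i$ of~$e(*)$ equals~$\epsilon_i$. So~$e(*)$ in every block is a quiet vector.
\end{enumerate}

We also need the following fact.

\begin{lemma}\label{lem:sim}
Let~$j\ge1$. Suppose that layer~$0$ is locked in rounds~$k_0,\dots,k_0+j$, that these rounds are proper, that~$s(k_0)=\idle$, and that none of~$a_1,\dots,a_{j-1}$ is accepting. Then~$s(k_0+j)=\run(a_{j-2},a_{j-1})$ and~$b(k_0+j)=a_j$.
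\end{lemma}

{\sl Proof of Lemma~\ref{lem:sim}.}
Use induction on~$j$. The value of~$s$ follows from the table. The blocks~$\rho_0,\rho_1$ hold~$e(0),e(1)$ in round~$k_0$, and they hold~$e(*)$ in rounds~$k_0+1,\dots,k_0+j-1$. If~$j\le N$, the chains at lag~$j$ write~$w_j$, by~(C2), and those at smaller lags preserve it, by~(C3). If~$j>N$, the load at lag~$N$ gives~$f(a_{j-N-2},a_{j-N-1},a_{j-N})=a_j$, and all the subsequent chains preserve it.~\IEEEQED

\emph{Step 4: if~$j^*$ exists, then~$\mathcal N_w$ is controllable.}
Start from any state and treat each thread separately. Give equal inputs to the replicas of each hub, so that eventually~\eqref{eq:layer} holds. An input~$u_h(k)$ occurs only in the equation for~$z_h(k)$. We may therefore choose the inputs round by round and layer by layer.

By~(C4) and~(P2), we can lock layer~$0$, with all commands zero, for~$N$ consecutive rounds. All output blocks hold~$e(0)$ in these rounds. The next round~$k_0$ has~$s=\idle$, and layer~$0$ stays locked as long as it is loaded from locked blocks. The values~$s(k),b(k)$ do not depend on the free blocks of round~$k-1$, so we can use those blocks to make round~$k$ proper, with any value of~$c$. Do this from round~$k_0$ on. By Lemma~\ref{lem:sim}, $s=\acc$ in round~$k_1=k_0+j^*+1$.

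Use~$c=0$ in rounds~$k_1,\dots,k_1+N-2$ and~$c=1$ in round~$k_1+N-1$. During these~$N$ rounds~$b$ is still locked, since it is loaded from rounds before~$k_1$. In all of them the blocks of~$b',\rho_0,\rho_1$ hold~$e(*)$. In the last one the blocks of~$s'$ also hold~$e(*)$, and we put~$e(*)$ in the free blocks. Thus every chain of layer~$0$ in round~$k_1+N$ reads only~$e(*)$. By~(P3), we can put~$e(*)$ in every block of this layer, then of the following layers, and then of all later rounds. Lemma~\ref{lem:quiet} now shows that~$\mathcal N_w$ is controllable.

\emph{Step 5: the lock cannot be opened in any other way.}
Consider the past in which all blocks of layers~$0$ and~$J$ hold~$e(0)$, and the gate blocks hold the values forced by~(P1). With suitable inputs for the free blocks, this is a constant solution of~\eqref{eq:layer}, and all its rounds are improper. Start~$\mathcal N_w$ from this past, apply arbitrary inputs, and fix a thread. Let~$k_1\le\infty$ be the first round with~$s=\acc$ or, in case~(i), with~$s\in\{\acc,\neg\acc\}$.

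We claim that in every round up to~$k_1$ layer~$0$ is locked, and the replicas of each hub outside the free blocks agree. Assume this for all earlier rounds. In those rounds~$s'$ and~$b'$ are locked, by the definition of~$\hat F$. So each load in layer~$0$ gives a locked word that is independent of the inputs. The replicas of a free block may disagree, but the cells that read them still apply one and the same map to hubs~$1$ and~$2$ of every replica of the command block. Hence layer~$0$ is locked and its replicas agree. Property~(P1) completes the induction.

Suppose that~$k_1<\infty$. In case~(i) all cells are self-dual, so complementing the whole thread gives another solution whose past consists of improper rounds. We may thus assume that~$s(k_1)=\acc$. An improper round produces~$\idle$ or the all-ones string. A proper round before~$k_1$ with~$\sigma=1$ produces~$\idle$ or a string with~$\sigma=1$. So~$s(k_1)$ was produced by a proper round in a~$\run$ state, and each~$\run$ state was produced by a proper round in a~$\run$ state or in~$\idle$. Since the past is improper, tracing back ends at a round~$k_0$ that is not in the past, has~$s=\idle$, and is such that rounds~$k_0,\dots,k_1-1$ are all proper. By Lemma~\ref{lem:sim}, $j^*$ exists and~$k_1=k_0+j^*+1$.

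Consequently, if~$j^*$ does not exist, the first replicas of hubs~$1$ and~$2$ of the block of~$\sigma$ are equal at all times, and~$\mathcal N_w$ is not controllable. Together with Step~4, this proves PSPACE-hardness.

If~$j^*$ exists, these two nodes remain equal for at least~$j^*$ steps, so the horizon of~$\mathcal N_w$ is at least~$j^*$. Apply the same construction to a fixed automaton that increments a binary counter and accepts when it overflows. This gives controllable networks with~$n=\Theta(N)$ and~$j^*=2^{\Omega(N)}$. Taking~$m_0$ large enough for both automata completes the proof.~\IEEEQED

\begin{remark}\label{rem:degree}
If the bound on the number of inputs is dropped, PSPACE-hardness holds with both in-degree and out-degree bounded by absolute constants. Only the hubs of~$\rho_0$ and~$\rho_1$ have unbounded out-degree. Give each lag its own pair of such output blocks, and feed these from the circuit through binary trees of identity gates, padding the other outputs to the same depth. The size remains polynomial, and~(P1)--(P3) and Steps~4 and~5 are unchanged.
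\end{remark}

\subsection{An Efficient Algorithm for the Remaining Update Rules}
{\sl Proof of Thm.~\ref{thm:main}(b).}
An uncontrolled variable with a constant update function makes the network uncontrollable, so assume that there is none.

Weiss, Margaliot and Even~\cite{wme} proved that a conjunctive network is then controllable if and only if its dependency graph is acyclic and every uncontrolled node has an in-neighbor of out-degree one. This can be checked in polynomial time. In an acyclic network~$X(n)$ does not depend on~$X(0)$. In a controllable network every state is the end of some trajectory of length~$n$. Hence the horizon is at most~$n$. The disjunctive case is dual.

An affine network has the form~$X(t+1)=AX(t)+BU(t)+\xi$ over~$\mathbb F_2$. Let~$W$ be the column space of~$[B\ AB\ \cdots\ A^{n-1}B]$, and let~$d=n-\dim W$. The network induces an affine map~$\psi$ of~$\mathbb F_2^n/W$ that does not depend on the input. For~$t\ge n$, the states reachable from a given state in exactly~$t$ steps form a full coset of~$W$. So the network is controllable if and only if~$\psi$ is a single cycle of length~$2^d$. For~$\xi=0$ this is the usual rank condition~$d=0$; see~\cite{fok1}.

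Such a cycle can occur only for~$d\le2$. Indeed, represent~$\psi$ by a square matrix~$C$ of size~$d+1$. From~$(C-I)^{2^d}=C^{2^d}-I=0$ we get~$(C-I)^{d+1}=0$. If~$d\ge3$, then~$2^{d-1}\ge d+1$, so~$C^{2^{d-1}}=I$, a contradiction. The algorithm therefore computes~$W$, rejects if~$d>2$, and otherwise examines~$\psi$ on at most four points. In a controllable network every coset is visited at one of the times~$n,\dots,n+3$, which bounds the horizon.~\IEEEQED

The classification carries over to minimal controllability.

\begin{corollary}\label{cor:min}
If~$\Gamma$ is elementary, then Problem~\ref{prob:min} is in~NP, and it is in~P for each fixed~$m$. Otherwise it is PSPACE-complete, even for~$m=m_0$. For~$\Gamma=\{x\wedge y\wedge z,\ \neg x\}$ it is PSPACE-complete even for~$m=2$.
\end{corollary}

{\sl Proof of Corollary~\ref{cor:min}.}
For elementary~$\Gamma$, guess or enumerate~$\I$ and apply Thm.~\ref{thm:main}(b). For hardness, take a network from Thm.~\ref{thm:main}(a), and add isolated controlled nodes until it has exactly~$m_0$ inputs. This does not affect controllability. Now replace every input equation by~$X_i(t+1)=X_i(t)$. Any set~$\I$ that gives controllability must contain all these nodes. So such a set of size at most~$m_0$ exists if and only if the original network is controllable. The same replacement in Thm.~\ref{thm:two} gives the last statement.~\IEEEQED

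\section{Conclusions}\label{sec:conc}
For synchronous networks in which copies and repeated arguments are allowed, we classified the complexity of controllability for every finite set of update rules. The conjunctive, disjunctive and affine classes have a polynomial-time test and a linear horizon. Every other class is PSPACE-complete and contains networks with an exponential horizon. In particular, unless $\mathrm{NP}=\mathrm{PSPACE}$, controllability of nested canalyzing or monotone networks cannot be characterized by the existence of any polynomial-size decomposition that is checkable in polynomial time.

Several questions remain. We do not know the least number of inputs that gives PSPACE-hardness for AND-OR or majority networks, or the exact complexity of the one-input problem in Prop.~\ref{prop:one}. We have not classified how well the minimal number of inputs can be approximated for non-elementary rules. Finally, our results concern the worst case. They suggest that efficient exact criteria for biological models will have to use properties of the wiring as well as of the rules.

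\begin{thebibliography}{99}

\bibitem{cheng}
D.~Cheng and H.~Qi, ``Controllability and observability of Boolean control networks,'' \emph{Automatica}, vol.~45, pp. 1659--1667, 2009.

\bibitem{laschov}
D.~Laschov and M.~Margaliot, ``Controllability of Boolean control networks via the Perron-Frobenius theory,'' \emph{Automatica}, vol.~48, pp. 1218--1223, 2012.

\bibitem{akutsu}
T.~Akutsu, M.~Hayashida, W.-K. Ching, and M.~K. Ng, ``Control of Boolean networks: Hardness results and algorithms for tree structured networks,'' \emph{J. Theoretical Biology}, vol. 244, pp. 670--679, 2007.

\bibitem{kauffman}
S.~Kauffman, C.~Peterson, B.~Samuelsson, and C.~Troein, ``Random Boolean network models and the yeast transcriptional network,'' \emph{Proc. National Academy of Sciences}, vol. 100, pp. 14796--14799, 2003.

\bibitem{wme}
E.~Weiss, M.~Margaliot, and G.~Even, ``Minimal controllability of conjunctive Boolean networks is NP-complete,'' \emph{Automatica}, vol.~92, pp. 56--62, 2018; arXiv:1704.07291.

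\bibitem{gao}
Z.~Gao, X.~Chen, and T.~Ba\c{s}ar, ``Controllability of conjunctive Boolean networks with application to gene regulation,'' arXiv:1705.00759, 2017.

\bibitem{zhu}
S.~Zhu, J.~Lu, S.~Azuma, and W.~X. Zheng, ``A general control framework for Boolean networks,'' arXiv:2007.00171, 2020.

\bibitem{fok1}
C.~H. Fok, L.~Sun, T.~Akutsu, and W.-K. Ching, ``On the number of control nodes of threshold and XOR Boolean networks,'' arXiv:2509.16077, 2025.

\bibitem{sun}
L.~Sun, W.-K. Ching, and T.~Akutsu, ``On the number of control nodes in Boolean networks with degree constraints,'' arXiv:2502.03839, 2025.

\bibitem{fok2}
C.~H. Fok, C.-W. Wong, and W.-K. Ching, ``On the minimal controllability of Boolean networks with $k$-regular dependency graphs,'' arXiv:2611.08101, 2026.

\bibitem{barrett}
C.~L. Barrett, H.~B. Hunt~III, M.~V. Marathe, S.~S. Ravi, D.~J. Rosenkrantz, and R.~E. Stearns, ``Complexity of reachability problems for finite discrete dynamical systems,'' \emph{J. Computer and System Sciences}, vol.~72, pp. 1317--1345, 2006.

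\bibitem{alhazov}
A.~Alhazov, V.~Ferrari-Dominguez, R.~Freund, N.~Glade, and S.~Ivanov, ``A P systems variant for reasoning about sequential controllability of Boolean networks,'' arXiv:2303.00110, 2023.

\bibitem{kosub}
S.~Kosub, ``Dichotomy results for fixed-point existence problems for Boolean dynamical systems,'' \emph{Mathematics in Computer Science}, vol.~1, pp. 487--505, 2008.

\bibitem{drobyshev}
A.~Drobyshev and G.~Bokov, ``A complete complexity dichotomy for cyclic attractor detection in Boolean networks with restricted local rules,'' arXiv:2606.30270, 2026.

\bibitem{savitch}
W.~J. Savitch, ``Relationships between nondeterministic and deterministic tape complexities,'' \emph{J. Computer and System Sciences}, vol.~4, pp. 177--192, 1970.

\bibitem{fink}
A.~Fink, ``Lattice games without rational strategies,'' \emph{J. Combinatorial Theory, Series A}, vol. 119, pp. 450--459, 2012.

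\bibitem{larsson}
U.~Larsson and J.~W\"astlund, ``From heaps of matches to the limits of computability,'' \emph{Electronic J. Combinatorics}, vol.~20, no.~3, P41, 2013.

\bibitem{parfenov}
A.~Parfenov and M.~Vyalyi, ``On the complexity of recurrence evaluation,'' arXiv:2606.01175, 2026.

\bibitem{post}
E.~L. Post, \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.

\bibitem{garey}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W. H. Freeman, 1979.

\bibitem{wegener}
I.~Wegener, \emph{The Complexity of Boolean Functions}. Wiley-Teubner, 1987.

\end{thebibliography}
\end{document}
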